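# DROPPING COCOERCIVITY SQUARES THE DETERMINISTIC COMPLEXITY OF MINIMUM-NORM SOLUTIONS OF AFFINE INCLUSIONS WITH SPLIT CONSTRAINTS UNDER A LINEAR ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the resolvent evaluations needed to approximate the minimum-norm common solution of an inclusion $0\in(B+D)x$ and a split equilibrium problem in an infinite-dimensional Hilbert space. We assume that $B$ is affine and monotone, the resolvents are proximity operators, the data are normalized, and a linear error bound holds with a known constant $\kappa\ge 60$. For deterministic methods and accuracy $\epsilon\le\kappa^{-2}$, the worst-case count has order $\kappa/\epsilon$ when $B$ is cocoercive, with any cocoercivity constant, and order $(\kappa/\epsilon)^2$ when $B$ is only monotone. The second lower bound already holds when $B$ is a known rotation and $D$ is a normal cone. The method of Ogwo, Alakoya and Mewomo, with the parameters of their experiments, is optimal for the second class but not for the first.

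**Keywords.** Cocoercivity; Error bound; Lower complexity bound; Minimum-norm solution; Split equilibrium problem.

## 1. Introduction

Throughout, $\mathscr H_1$ and $\mathscr H_2$ are real Hilbert spaces. Given a monotone Lipschitz operator $B$ and a maximal monotone operator $D$ on $\mathscr H_1$, the variational inclusion problem asks for a point $x$ with
$$0\in(B+D)x.\tag{1.1}$$
Let $F_1,F_2$ be bifunctions on nonempty closed convex sets $\mathscr C\subset\mathscr H_1$ and $\mathscr Q\subset\mathscr H_2$, and let $A:\mathscr H_1\to\mathscr H_2$ be bounded and linear. The Split Equilibrium Problem (SEP) asks for a point of
$$\Omega=\{x\in\mathscr C:\ Ax\in\mathscr Q,\ F_1(x,\cdot)\ge0\text{ on }\mathscr C,\ F_2(Ax,\cdot)\ge0\text{ on }\mathscr Q\}.$$
We are concerned with the element $q$ of least norm in $\Gamma=(B+D)^{-1}(0)\cap\Omega$.

The forward-backward method for (1.1) requires a cocoercive $B$. In 2000, Tseng [1] removed this requirement by adding a second forward step. In 2018, Gibali and Thong [2] gave strongly convergent, self-adaptive versions of his method. In 2019, Cholamjiak et al. [3] treated (1.1) together with the SEP for cocoercive $B$. In 2022, Ogwo, Alakoya and Mewomo [4] obtained strong convergence to $q$ for every monotone Lipschitz $B$, without a rate. We call their scheme the OAM method and recall it in Appendix 7.1.

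Rates of convergence to $q$ require some regularity; see Zhang et al. [5] for an impossibility result in bilevel minimization. Let $J^D_s$ and $T^{F_i}_r$ denote the resolvents. We use the linear error bound
$$d(x,\Gamma)\le\kappa\mathcal R(x),\qquad \mathcal R(x)=\|x-J_1^D(x-Bx)\|+\|x-T_1^{F_1}x\|+\|Ax-T_1^{F_2}Ax\|.\tag{1.2}$$
Bounds of this kind hold on bounded sets for polyhedral data [6].

In 2015, Pang [7] proved the rate $n^{-1/2}$ for Haugazeau's method under a linear metric inequality, with a lower bound in a model generalizing that method. In 2026, Barros et al. [8] proved rates for Halpern-type iterations under Hölder error bounds, again $n^{-1/2}$ in the linear case. When $\Gamma$ is the set of minimizers of a convex function, accelerated penalty methods are available [9]. The oracle lower bounds in [10, 11] concern the computation of some solution, which under (1.2) can be done at a linear rate. These results do not say whether dropping cocoercivity, as in [4], makes $q$ harder to compute.

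We show that it does, already for affine $B$. Our results concern deterministic methods and normalized problems that satisfy (1.2) and whose resolvents are proximity operators (Assumption 3.1).

- Let $B$ be a monotone linear operator that is not compact on $\ker(B+B^*)$, for example a noncompact skew operator, and let $\kappa$ be large enough. For each method there is one problem on which its error after $N$ calls is at least $c_B\min\{1,\kappa/\sqrt N\}$ for all $N$, where $c_B>0$. The method may know everything except a normal cone $D$ (Theorem 4.1).
- If $B$ is affine and cocoercive, then $O(\kappa/\epsilon+\kappa^2\ln(\kappa/\epsilon))$ calls give accuracy $\epsilon$, independently of the cocoercivity constant (Theorem 4.2).
- In infinite dimensions, for $\kappa\ge60$ and $\epsilon\le\kappa^{-2}$, the affine cocoercive and affine monotone classes have complexities of exact orders $\kappa/\epsilon$ and $(\kappa/\epsilon)^2$ (Theorem 4.3).
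- The $N^{-1/2}$ barrier persists for polyhedral affine variational inequalities in dimension $6N+6$, but not for bilinear two-player zero-sum games without a split constraint (Section 5).

The main new ingredient is the cone of Construction 3.1. It was suggested by Fitzpatrick's representation of monotone operators by convex functions [12], and we combine it with the resisting oracle technique of Nemirovski and Yudin [13]. The fast method combines accelerated penalization, as in [9], with the known fact that a paramonotone operator is well behaved on solution sets (see [14]); in our affine setting it is constant there.

Section 2 collects the tools. Section 3 describes the model, the hard problem and the fast algorithm, which are analyzed in Section 4. Section 5 gives applications, Section 6 an example on the OAM method, and Section 7 concluding remarks.

## 2. Preliminaries

We write $P_X$ and $\iota_X$ for the projection onto a closed convex set $X$ and its indicator function. Every resolvent of the normal cone $\partial\iota_X$ equals $P_X$. If $q=P_\Gamma0$ and $\|q\|\le1$, then
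$$\langle q,q-x\rangle\le\langle q,P_\Gamma x-x\rangle\le d(x,\Gamma)\qquad\text{for all }x.\tag{2.1}$$

For a bounded monotone linear operator $K$, put
$$\mathscr N=\ker(K+K^*)=\{h:\langle Kh,h\rangle=0\}.$$
The operator $K$ is *cocoercive* if $\langle Kh,h\rangle\ge c\|Kh\|^2$ for some $c>0$ and all $h$. It is *paramonotone* if $K\mathscr N=\{0\}$. The first property implies the second.

**Lemma 2.1** (see [15]). *Let $\psi$ be proper, convex and lower semicontinuous, and let $\operatorname{env}\psi(x)=\min_u\{\psi(u)+\frac12\|u-x\|^2\}$.*

1. *The function $\operatorname{env}\psi$ is convex, with the $1$-Lipschitz gradient $I-\operatorname{prox}_\psi$. If this gradient vanishes at $p$, then $\operatorname{env}\psi(x)-\operatorname{env}\psi(p)\ge\frac12\|x-\operatorname{prox}_\psi x\|^2$.*
2. *We have $\operatorname{prox}_{\psi+\langle c,\cdot\rangle}x=\operatorname{prox}_\psi(x-c)$ and $\operatorname{prox}_\psi+\operatorname{prox}_{\psi^*}=I$.*
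3. *If $0<s\le r$, then $\|x-\operatorname{prox}_{s\psi}x\|\le\|x-\operatorname{prox}_{r\psi}x\|\le\frac rs\|x-\operatorname{prox}_{s\psi}x\|$.*

**Lemma 2.2** ([16]; [17, Theorem 4.4], whose proof holds in Hilbert space). *Let $f$ be convex with an $L$-Lipschitz gradient and a minimizer $p$. Starting from $x$, $n$ steps of Nesterov's accelerated gradient method with step size $1/L$ give a point $x'$ with $f(x')-f(p)\le2L\|x-p\|^2/(n+1)^2$.*

**Lemma 2.3** ([4, Lemma 4.1]). *In the notation of Appendix 7.1, put $E=\rho^2/(2\sqrt{\|G\|^2+\|H\|^2})$, with $E=0$ if $G=H=0$. If $s_{n+1}=s_n$, then for $p\in\Gamma$,*
$$\|V_nw-p\|^2\le\|w-p\|^2-\tau_n(4-\tau_n)(1-\alpha_n)E^2-\alpha_n(1-\alpha_n)\|w-z\|^2-(1-\mu^2)\|y-u\|^2 .$$

## 3. Main Results

We work with the following subclass of the problems in [4].

**Assumption 3.1.**

(a) $Bx=Kx+b$, where $K$ is linear and monotone, $\|K\|\le1$, and $\|A\|\le1$.

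(b) $D=\partial\phi$ for a proper, convex, lower semicontinuous $\phi$. Also $F_i(x,y)=\phi_i(y)-\phi_i(x)$, where $\phi_1,\phi_2$ are real-valued, convex and lower semicontinuous on $\mathscr C,\mathscr Q$.

(c) $\Gamma\neq\emptyset$ and $\|q\|\le1$.

(d) The bound (1.2) holds on $\mathscr H_1$ with a constant $\kappa\ge1$.

We extend $\phi_i$ by $+\infty$, so that $T_r^{F_i}=\operatorname{prox}_{r\phi_i}$, and we write $J=J_1^D$. There is *no split constraint* when $\mathscr C=\mathscr H_1$, $\mathscr Q=\mathscr H_2$ and $F_1=F_2=0$.

A *call* evaluates one of the three resolvents at any point with any positive parameter. A *deterministic method* knows $K,b,A,\kappa$ and the target accuracy. Each of its calls, and its output $\hat x_N$ after $N$ calls, is an arbitrary function of these data and the earlier answers.

The hard problem requires the following property, for some $\sigma\in(0,1]$:
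$$\text{every closed subspace of finite codimension in }\mathscr N\text{ contains a unit vector }e\text{ with }\|Ke\|\ge\sigma.\tag{3.1}$$
If (3.1) fails for every $\sigma$, then $K|_{\mathscr N}$ is a norm limit of finite-rank operators. Hence (3.1) holds for some $\sigma$ whenever $K|_{\mathscr N}$ is not compact. A skew isometry of an infinite-dimensional space satisfies it with $\sigma=1$.

**Construction 3.1.** Let $m\ge1$. Let $\{e_j,f_j:j\ge-1\}$ be an orthonormal system with
$$Ke_j=-K^*e_j=\sigma_jf_j,\qquad\sigma\le\sigma_j\le1.\tag{3.2}$$
For $j\ge1$ put $c_j=1/(2(j+m^2))$ and $\omega_j=\sigma^2c_j/\sigma_j^2$. Then
$$0<\omega_j\le c_j,\qquad\sum_{i\ge j}c_i^2\le c_j,\qquad\|\omega\|_{\ell_2}\le\frac1{2m}.\tag{3.3}$$
Let $W_k=\operatorname{span}\{e_{-1},e_0,e_j,f_j:1\le j\le k\}$, and let $W$ be the closure of $\bigcup_kW_k$. Note that $f_{-1},f_0\perp W$. Define the linear functionals $\xi=\langle\cdot,e_{-1}\rangle$, $t=\langle\cdot,e_0\rangle$, $S_0=0$ and, for $j\ge1$,
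$$a_j=\sigma_j\langle\cdot,e_j\rangle,\qquad y_j=\langle\cdot,f_j\rangle,\qquad S_j=y_1+\dots+y_j,\qquad t_j=t-\sum_{1\le i<j}\omega_ia_i .$$
Define the closed convex cones
$$X=\{x\in W:\ S_j\ge0\ \text{ and }\ a_j+S_{j-1}+S_j\ge t_j\ \text{ for all }j\ge1\},$$
$$Z=\{x\in W:\ y_j=0,\ \ a_j\ge a_{j+1}\ge0\ \text{ and }\ a_j\ge t_j\ \text{ for all }j\ge1\}.$$
Finally, $X_k$ is defined like $X$, using only the constraints with $j\le k$.

**Remark 3.1.** We shall see that $Z$ is the zero set of $K+\partial\iota_X$. The constraints $a_j\ge t_j$ share the variable $t$, so a projection onto $Z$ could move all the $a_j$ at once. In $X$ the partial sums absorb the violation, and a projection exposes only one new pair $(e_j,f_j)$. The operator $K$ turns the differences $a_j-a_{j+1}$ into multipliers of the constraints $S_j\ge0$. Complementarity then yields the error bound.

For the fast method we attach to each $v\in\mathscr H_1$ the convex function
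$$\Theta_v(x)=\operatorname{env}(\phi+\langle Bv,\cdot\rangle)(x)+\tfrac12\|K(x-v)\|^2+\operatorname{env}\phi_1(x)+\operatorname{env}\phi_2(Ax).$$
Its gradient costs three calls:
$$\nabla\Theta_v(x)=x-J(x-Bv)+K^*K(x-v)+(I-T_1^{F_1})x+A^*(I-T_1^{F_2})Ax.\tag{3.4}$$

**Algorithm 3.1.**

**Step 1.** Given $\epsilon\in(0,\frac12]$, put $\ell=\lceil\log_2(1/\epsilon)\rceil$, $\delta_k=2^{-k}$ and $\eta_k=\delta_k^2/(32\kappa^2)$.

**Step 2.** Starting from $0$, apply the map $V_1$ of Appendix 7.1 exactly $\lceil1296\kappa^2\ln(12/(\eta_\ell\delta_\ell))\rceil$ times. Call the result $\bar x$.

**Step 3.** Put $x^0=0$. For $k=1,\dots,\ell$, obtain $x^k$ from $x^{k-1}$ by $\lceil\sqrt{500/\eta_k}\,\rceil$ accelerated gradient steps of size $1/5$ on $\Theta_{\bar x}+\frac{\eta_k}2\|\cdot\|^2$. Return $x^\ell$.

**Remark 3.2.** Algorithm 3.1 and the OAM method apply the linear operators only a bounded number of times per call. Unlike the OAM method, Algorithm 3.1 needs $\kappa$ and $K^*$.

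## 4. Complexity Analysis

We begin with three properties of Construction 3.1.

**Lemma 4.1.** *Let $k\ge1$ and let $w\perp e_j,f_j$ for all $j\ge k$. Then $P_Xw=P_{X_k}w=P_{X_k\cap W_k}w$.*

*Proof.* Let $u=P_{X_k}w$. The cone $X_k$ is cut out of $W$ by finitely many linear inequalities. Hence there are multipliers $\lambda_j,\mu_j\ge0$, vanishing for $j>k$, such that $\lambda_jS_j(u)=0$ and
$$\begin{aligned}
\langle u-w,e_0\rangle&=-\sum_i\mu_i,\\
\langle u-w,e_j\rangle&=\sigma_j\Big(\mu_j+\omega_j\sum_{i>j}\mu_i\Big),\\
\langle u-w,f_j\rangle&=v_j:=\sum_{i\ge j}\lambda_i+\mu_j+2\sum_{i>j}\mu_i\qquad(j\ge1).
\end{aligned}\tag{4.1}$$
It follows that $u\in W_k$ and
$$0\le a_k(u)=\sigma_k^2\mu_k\le\lambda_k+\mu_k=y_k(u).$$
For $j>k$ we therefore have, at the point $u$, both $S_j=S_k\ge0$ and
$$a_j+S_{j-1}+S_j=y_k+S_{k-1}+S_k\ge a_k+S_{k-1}+S_k\ge t_k\ge t_j .$$
Thus $u\in X\cap W_k$. Since $X\subset X_k$, the three projections coincide. □

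**Lemma 4.2.** *We have $(K+\partial\iota_X)^{-1}(0)=Z$, and*
$$d(x,Z)\le20\sigma^{-2}\|x-P_X(x-Kx)\|\qquad\text{for all }x\in\mathscr H_1.\tag{4.2}$$

*Proof.* Let $z\in Z$ and $x\in X$. Then $z\in X$, and (3.2) gives $\langle Kz,x-z\rangle=\sum_ja_j(z)y_j(x)$. The $n$th partial sum of this series equals
$$\sum_{j<n}\big(a_j(z)-a_{j+1}(z)\big)S_j(x)+a_n(z)S_n(x)\ge0.$$
So every point of $Z$ is a zero.

Next let $w\in\mathscr H_1$, and put $u=P_Xw$, $g=Ku+w-u$ and $r=\|g\|$. We claim that
$$d(u,Z)\le13\sigma^{-2}r.\tag{4.3}$$
Both sides are continuous in $w$. We may therefore assume that $w$ satisfies the hypothesis of Lemma 4.1 for some $k$, so that (4.1) holds. Functionals without an argument are evaluated at $u$, and sequence norms are $\ell_2$ norms. With $\tilde y=\sum_jy_jf_j$, relations (3.2) and (4.1) give
$$\langle g,e_0\rangle=\sum_i\mu_i,\qquad\langle g,e_j\rangle=-\sigma_j\Big(y_j+\mu_j+\omega_j\sum_{i>j}\mu_i\Big),\qquad\langle g,f_j\rangle=a_j+\langle K\tilde y,f_j\rangle-v_j .$$
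Using these identities in turn, with $\|\omega\|\le\frac12$, we obtain
$$\sum_i\mu_i\le r,\qquad\|y\|\le3r/\sigma,\qquad\|a-v\|\le4r/\sigma.\tag{4.4}$$
The sequence $v$ is nonnegative and nonincreasing, because $v_i-v_{i+1}=\lambda_i+\mu_i+\mu_{i+1}$.

Fix $j\ge1$, and let $l$ be the largest index in $\{1,\dots,j\}$ with $S_{l-1}=0$. For $l\le i<j$ we have $S_i>0$, hence $\lambda_i=0$. Therefore $v_l-v_j\le2r$. The second constraint of $X$ at index $l$ reads $t_l\le a_l+y_l$, so (4.4) yields
$$t_l\le v_j+9r/\sigma.$$
Define $z\in W$ by $\xi(z)=\xi(u)$, $t(z)=t(u)-11r/\sigma$, $a(z)=v$ and $y(z)=0$. Then
$$t_j(z)\le t_l(z)\le t_l(u)-11r/\sigma+\|\omega\|\,\|a-v\|\le v_j=a_j(z).$$
As $j$ was arbitrary, $z\in Z$. Moreover $\|u-z\|^2\le(3^2+4^2+11^2)\sigma^{-4}r^2$, which proves (4.3).

Now take $w=x-Kx$. Then $g=(I-K)(x-u)$, and $r\le\sqrt2\|x-u\|$ because $K$ is monotone with $\|K\|\le1$. Since $1+13\sqrt2<20$, we obtain (4.2). In particular, every zero lies in $Z$. □

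Put $p=\sum_{j\ge1}\omega_j\sigma_je_j$, so that $\|p\|\le1/(2m)$.

**Lemma 4.3.** *The point $z^*=p+\|p\|^2e_0$ belongs to $Z$, and*
$$\langle p-e_0,z\rangle\ge0=\langle p-e_0,z^*\rangle\qquad\text{for all }z\in Z.$$

*Proof.* The sequence $a_j(z^*)=\sigma^2c_j$ is positive and decreasing. By (3.3),
$$t_j(z^*)=\sigma^2\sum_{i\ge j}\omega_ic_i\le\sigma^2c_j.$$
Hence $z^*\in Z$. For $z\in Z$ we have $\langle p-e_0,z\rangle=-\lim_jt_j(z)\ge-\lim_ja_j(z)=0$. The equality for $z^*$ is immediate. □

We can now prove the main lower bound.

**Theorem 4.1.** *Let $B=K$ be linear and monotone with $\|K\|\le1$. Suppose that (3.1) holds and $\kappa\ge60\sigma^{-2}$. There is a SEP, whose solution set is a hyperplane, with the following property. For every deterministic method, even one that knows this SEP completely, there is a closed convex cone $X$ such that the problem with $D=\partial\iota_X$ satisfies Assumption 3.1 and*
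$$\|\hat x_N-q\|\ge\frac{\sigma^2}{6}\min\Big\{1,\frac{\sigma^2\kappa}{60\sqrt N}\Big\}\qquad\text{for all }N\ge1.$$
*Here only the calls to the resolvent of $D$ are counted.*

*Proof.* Given a finite set $U\subset\mathscr H_1$, property (3.1) provides a unit vector $e\in\mathscr N$ with $\|Ke\|\ge\sigma$ and $e\perp U\cup K^*U$. Then $e$ and $f=Ke/\|Ke\|$ are orthonormal, satisfy (3.2), and are orthogonal to $U$. All pairs below are chosen in this way.

First choose $(e_{-1},f_{-1})$ and $(e_0,f_0)$, and put $m=\sigma^2\kappa/60\ge1$. Take
$$\mathscr C=\mathscr H_1,\qquad\mathscr H_2=\mathbb R,\qquad F_1=F_2=0,\qquad A=\frac{mt+\xi}{\sqrt{1+m^2}},\qquad\mathscr Q=\Big\{\frac1{\sqrt{1+m^2}}\Big\}.$$
Thus $\Omega=\{mt+\xi=1\}$.

Run the method, adding dummy calls if it stops. When it makes its $k$th call, at a point $w_k$, choose $(e_k,f_k)$ orthogonal to all earlier pairs, to $w_1,\dots,w_k$, and to $\hat x_1,\dots,\hat x_{k-1}$. Answer with $P_{X_k\cap W_k}w_k$, which depends only on the pairs already chosen. This process defines the whole system, and hence $X$. By Lemma 4.1, every answer equals $P_Xw_k$. Also $\hat x_N\perp e_j$ for all $j>N$.

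By Lemma 4.2, $\Gamma=Z\cap\Omega$. This set contains $e_{-1}$, so $\|q\|\le1$. The coordinate $\xi$ is free in $Z$, so we can move $P_Zx$ into $\Gamma$ along $e_{-1}$. Together with (4.2), this gives
$$d(x,\Gamma)\le d(x,Z)+\sqrt{1+m^2}\,\big(d(Ax,\mathscr Q)+d(x,Z)\big)\le60m\sigma^{-2}\mathcal R(x)=\kappa\mathcal R(x).$$
Thus Assumption 3.1 holds.

To find $q$, put $\theta=m/(1+(1+m^2)\|p\|^2)\ge2m/3$ and $\xi^*=1-m\theta\|p\|^2$. The point
$$q'=\theta z^*+\xi^*e_{-1}=\theta(p-e_0)+\xi^*(me_0+e_{-1})$$
belongs to $\Gamma$. For $x\in\Gamma$, Lemma 4.3 gives $\langle q',x-q'\rangle=\theta\langle p-e_0,x\rangle\ge0$. Hence $q=q'$, and $\langle q,e_j\rangle\ge\sigma^2m/(3(j+m^2))$ for $j\ge1$. Consequently
$$\|\hat x_N-q\|^2\ge\sum_{j>N}\langle q,e_j\rangle^2\ge\frac{\sigma^4m^2}{9(N+1+m^2)}.\tag{4.5}$$
The result follows from $N+1+m^2\le3\max\{N,m^2\}$. □

We turn to upper bounds. The next two lemmas follow the usual analysis of Halpern-type iterations; compare [8].

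**Lemma 4.4.** *Under Assumption 3.1, for $w\in\mathscr H_1$ and $p\in\Gamma$,*
$$\|V_nw-p\|^2\le\|w-p\|^2-\frac{d(w,\Gamma)^2}{648\kappa^2}.$$

*Proof.* Since $B$ is $1$-Lipschitz and $s_1\le\mu$, we have $s_n=0.65$ for all $n$. The three coefficients in Lemma 2.3 are at least $2/9$. With $\Delta=\max\{E,\|w-z\|,\|y-u\|\}$, it therefore suffices to show that $\mathcal R(w)\le12\Delta$.

Nonexpansiveness of $T^{F_1}_{r_n}$ gives $\|H\|\le\|w-z\|+\lambda\|G\|\le4\Delta$. If $G=0$, then $\rho^2\le\langle G,w-p\rangle=0$ by firm nonexpansiveness. Otherwise
$$\rho^2/2\le E(\|G\|+\|H\|)\le\Delta(\rho+4\Delta).$$
In both cases $\rho\le4\Delta$. Since $r_n\ge1$, Lemma 2.1(3) bounds the sum of the last two terms of $\mathcal R(w)$ by $8\Delta$.

The same lemma, applied to $\phi+\langle By,\cdot\rangle$, gives $\|y-J(y-By)\|\le2\Delta$. The map $x\mapsto x-J(x-Bx)$ is $3$-Lipschitz and $\|y-w\|\le\Delta/2$. So the first term of $\mathcal R(w)$ is at most $4\Delta$. □

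**Lemma 4.5.** *Under Assumption 3.1, the OAM method of Appendix 7.1 satisfies $\|x_n-q\|\le63\kappa/\sqrt{n+1}$.*

*Proof.* We have $\|w_n-x_n\|\le\gamma_n^2$ and, by Lemma 4.4, $\|x_{n+1}-q\|\le(1-\gamma_n)\|w_n-q\|+\gamma_n$. Induction gives $\|x_n-q\|\le2$. Hence $\|w_n\|\le4$ and $\|w_n-q\|^2\le\|x_n-q\|^2+5\gamma_n^2$.

Put $v_n=V_nw_n$, so that $x_{n+1}=w_n+\beta_n(v_n-w_n)-\gamma_nw_n$. Expanding the square and using $\beta_n\le\frac12$ gives
$$\|x_{n+1}-q\|^2\le\|w_n-q\|^2+\beta_n\big(\|v_n-q\|^2-\|w_n-q\|^2\big)-2\gamma_n\langle w_n,w_n-q\rangle+2\gamma_n^2\|w_n\|^2 .$$
Let $d_n=d(w_n,\Gamma)$. By (2.1), Lemma 4.4 and $\beta_n\ge\frac16$,
$$\begin{aligned}\|x_{n+1}-q\|^2&\le(1-2\gamma_n)\|x_n-q\|^2+2\gamma_nd_n-\frac{d_n^2}{3888\kappa^2}+37\gamma_n^2\\&\le\frac n{n+2}\|x_n-q\|^2+3925\kappa^2\gamma_n^2 .\end{aligned}$$
Multiplying by $(n+1)(n+2)$ and summing yields $n(n+1)\|x_n-q\|^2\le3925\kappa^2n$. □

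**Lemma 4.6.** *Let Assumption 3.1 hold with $K$ paramonotone. Then:*

(i) *each $\Theta_v$ is convex and has a $4$-Lipschitz gradient;*

(ii) *$\|\nabla\Theta_v(x)-\nabla\Theta_{v'}(x)\|\le3\|v-v'\|$ for all $x,v,v'$;*

(iii) *if $v\in\Gamma$, then $\Theta_v(x)-\Theta_v(q)\ge d(x,\Gamma)^2/(8\kappa^2)$ for all $x$.*

*Proof.* Parts (i) and (ii) follow from Lemma 2.1 and (3.4). Let $v\in\Gamma$. Monotonicity of $D$ gives $\langle K(v-q),v-q\rangle\le0$. Hence $v-q\in\mathscr N$, and so $Bv=Bq$. The gradients of the three envelopes in $\Theta_v$ thus vanish at $q$, $q$ and $Aq$, respectively. By Lemma 2.1(1),
$$2\big(\Theta_v(x)-\Theta_v(q)\big)\ge\|x-J(x-Bv)\|^2+\|K(x-v)\|^2+\|(I-T_1^{F_1})x\|^2+\|(I-T_1^{F_2})Ax\|^2.$$
Since $J$ is nonexpansive, these four norms add up to at least $\mathcal R(x)$. The right side is therefore at least $\mathcal R(x)^2/4$, and (iii) follows. □

**Theorem 4.2.** *Let Assumption 3.1 hold with $K$ paramonotone, for instance cocoercive, and let $0<\epsilon\le\frac12$. Then Algorithm 3.1 returns a point within $\epsilon$ of $q$ after $O(\kappa/\epsilon+\kappa^2\ln(\kappa/\epsilon))$ calls. The implied constant is absolute.*

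*Proof.* By Lemma 4.4, each application of $V_1$ multiplies $d(\cdot,\Gamma)^2$ by at most $1-1/(648\kappa^2)$. Hence $v=P_\Gamma\bar x$ satisfies $\|\bar x-v\|\le\eta_\ell\delta_\ell/12$.

Fix $k\le\ell$ and write $\eta=\eta_k$. Let $p$ minimize $\Theta_v+\frac\eta2\|\cdot\|^2$, and let $\bar p$ minimize $\Theta_{\bar x}+\frac\eta2\|\cdot\|^2$. Put $d=d(p,\Gamma)$. Lemma 4.6(iii), convexity and (2.1) give
$$\frac{d^2}{8\kappa^2}\le\langle\nabla\Theta_v(p),p-q\rangle=-\eta\langle p,p-q\rangle\le-\eta\|p-q\|^2+\eta d .$$
Thus $\|p-q\|^2\le2\kappa^2\eta=\delta_k^2/16$. Strong convexity and Lemma 4.6(ii) give $\|\bar p-p\|\le3\|\bar x-v\|/\eta\le\delta_k/4$. Therefore $\|\bar p-q\|\le\delta_k/2$.

By Lemma 2.2 with $L=5$ and strong convexity, $\|x^k-\bar p\|\le\|x^{k-1}-\bar p\|/5$. If $\|x^{k-1}-q\|\le2\delta_k$, then $\|x^k-\bar p\|\le\delta_k/2$, and so $\|x^k-q\|\le\delta_k$. Since $\|x^0-q\|\le1$, induction gives $\|x^\ell-q\|\le\epsilon$.

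Step 2 makes $O(\kappa^2\ln(\kappa/\epsilon))$ calls. Step 3 makes $O(\kappa\sum_{k\le\ell}2^k)=O(\kappa/\epsilon)$ calls. □

A variant of the classical chain construction (see [10, 13]) shows that the term $\kappa/\epsilon$ is necessary.

**Lemma 4.7.** *Let $\dim\mathscr H_1=\infty$ and $N\ge\kappa\ge2$. For every deterministic method there is a problem satisfying Assumption 3.1, with $B=0$, on which $\|\hat x_N-q\|\ge\kappa/(16N)$.*

*Proof.* Put $m=\kappa/2$ and $h=m/(8N^{3/2})$. For orthonormal vectors $e_0,\dots,e_{2N}$, write $x_j=\langle x,e_j\rangle$, $d_1=x_1-h$, and $d_j=x_j-x_{j-1}$ for $2\le j\le2N$. For $i=0,1$ let
$$\psi_i(x)=\frac12-x_0+m\Big(\sum_{j\equiv i\ (\mathrm{mod}\ 2)}d_j^2\Big)^{1/2},\qquad Y_i=\{\psi_i\le0\}.$$
Take $D=\partial\iota_{Y_0}$, $\mathscr C=Y_1$, $\mathscr Q=\mathscr H_2$, $A=0$ and $F_1=F_2=0$. Each $\psi_i$ is $\kappa$-Lipschitz. Moving along $e_0$ gives $d(x,\Gamma)\le\max\{0,\psi_0(x),\psi_1(x)\}\le\kappa\mathcal R(x)$.

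The point $q'=\frac12e_0+h\sum_{j\ge1}e_j$ lies in $\Gamma$ and has norm at most $1$. For $x\in\Gamma$,
$$h\Big|\sum_{j\ge1}(x_j-h)\Big|\le h(2N)^{3/2}\|d\|_{\ell_2}\le h(2N)^{3/2}\frac{\sqrt2}{m}\Big(x_0-\frac12\Big)=\frac12\Big(x_0-\frac12\Big).$$
Hence $\langle q',x-q'\rangle\ge0$, and $q=q'$.

Fix $e_0$. For $k\le N$, choose $e_k$ orthogonal to the points of $\mathscr H_1$ used in the first $k$ calls. Choose the remaining $e_j$ orthogonal to all these points and to $\hat x_N$. If the $k$th call concerns $Y_i$, answer by projecting onto the larger set obtained by deleting the $d_j$ with $j>k$ from $\psi_i$.

Differences of equal parity involve disjoint coordinates. The deleted differences therefore vanish at the answer, as they do at the query point. So the answer is the projection onto $Y_i$. Finally, $\|\hat x_N-q\|\ge h\sqrt N=\kappa/(16N)$. □

**Theorem 4.3.** *Let $\dim\mathscr H_1=\infty$, $\kappa\ge60$ and $0<\epsilon\le\kappa^{-2}$. Let $N_{\rm mon}$ be the least number of calls with which a deterministic method guarantees accuracy $\epsilon$ on all problems satisfying Assumption 3.1. Define $N_{\rm coco}$ in the same way for the subclass with cocoercive $B$. Then, with absolute implied constants,*
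$$N_{\rm coco}\asymp\frac\kappa\epsilon,\qquad N_{\rm mon}\asymp\Big(\frac\kappa\epsilon\Big)^2 .$$
*The OAM method of Appendix 7.1 attains the second order.*

*Proof.* For $N_{\rm mon}$, use Lemma 4.5, and apply Theorem 4.1 to a skew isometry. For $N_{\rm coco}$, use Theorem 4.2 and Lemma 4.7. Since $\kappa\le\epsilon^{-1/2}$, we have $\kappa^2\ln(\kappa/\epsilon)=O(\kappa/\epsilon)$. Methods making fewer than $\kappa$ calls are excluded by Lemma 4.7 with $N=\lceil\kappa\rceil$. □

## 5. Applications

**5.1. Affine variational inequalities.** When $D=\partial\iota_Y$, problem (1.1) is the variational inequality for $B$ on $Y$. The order $N^{-1/2}$ in Theorem 4.1 needs neither the split constraint nor infinite dimension.

**Theorem 5.1.** *Consider problems with no split constraint, $B=K$ and $D=\partial\iota_Y$. Fix a deterministic method.*

(i) *If $K$ is monotone, $\|K\|\le1$ and (3.1) holds, there is a closed convex set $Y$ such that Assumption 3.1 holds with $\kappa=20\sigma^{-2}$ and $\|\hat x_N-q\|\ge\sigma^2/(3\sqrt{N+2})$ for all $N\ge1$.*

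(ii) *If $N\ge1$ is fixed and $K$ is a skew orthogonal matrix on $\mathbb R^{6N+6}$, there is a polyhedron $Y$ such that Assumption 3.1 holds with $\kappa=20$ and $\|\hat x_N-q\|\ge1/(3\sqrt N)$.*

*Proof.* (i) Take $m=1$ and $Y=X-e_0$. Choose the pairs as in Theorem 4.1, noting that $P_Yw=P_X(w+e_0)-e_0$. Since $Ke_0\perp W$, Lemma 4.2 shows that $\Gamma=Z-e_0$ and that (1.2) holds with $\kappa=20\sigma^{-2}$.

Put $\theta=1/(1+\|p\|^2)\ge2/3$, with $p$ as in Lemma 4.3. That lemma gives $q=\theta z^*-e_0=\theta(p-e_0)$. Thus $\|q\|\le1$, and (4.5) holds with $m=1$.

(ii) In Construction 3.1 keep only the indices $j\le2N$, and set $\omega_j=0$. The proofs of Lemmas 4.1 and 4.2 apply with $\sigma=1$, and (4.1) now holds for every $w$. Choose the first $N$ pairs as before, and the remaining pairs orthogonal to all queries and to $\hat x_N$. Each choice imposes at most $2(2N+1)+2(N+1)<6N+6$ linear conditions, so it is possible.

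Now $Z=\{x\in W:y=0,\ a_1\ge\dots\ge a_{2N}\ge\max\{t,0\}\}$. For $Y=X-e_0$, the least-norm point of $\Gamma=Z-e_0$ has $a_j=1/(2N+1)$ for all $j$. Hence $\|\hat x_N-q\|\ge\sqrt N/(2N+1)\ge1/(3\sqrt N)$. □

**5.2. Two-player zero-sum games.** Let $\mathscr H_1$ be a product of two Hilbert spaces, and let
$$B(x_1,x_2)=(M^*x_2,-Mx_1),\qquad\phi(x_1,x_2)=\psi_1(x_1)+\psi_2(x_2).\tag{5.1}$$
For $M=I$, the operator $B$ is a skew isometry, as in our hard problems. Nevertheless, separability of $\phi$ restores the fast rate. We use the following relative of the smoothed gap function of [18]:
$$\Theta_v(x)=\operatorname{env}(\phi+\langle Bv,\cdot\rangle)(x)+\operatorname{env}(\phi^*-\langle v,\cdot\rangle)(-Bx).\tag{5.2}$$

**Theorem 5.2.** *Let Assumption 3.1 and (5.1) hold, with no split constraint. Then Algorithm 3.1, run with the functions (5.2), satisfies the conclusion of Theorem 4.2.*

*Proof.* The proof of Theorem 4.2 uses paramonotonicity only through properties (i)–(iii) of Lemma 4.6. Put
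$$g_1=x-J(x-Bv),\qquad g_2=v-J(v-Bx).$$
By Lemma 2.1(2), the two envelopes in (5.2) have gradients $g_1$ at $x$ and $-g_2$ at $-Bx$. Thus $\nabla\Theta_v(x)=g_1+K^*g_2$, which gives (i) and (ii).

The set $\Gamma$ consists of the saddle points of $\psi_1(x_1)+\langle Mx_1,x_2\rangle-\psi_2(x_2)$, so it is a product $\Gamma_1\times\Gamma_2$. Regrouping components gives
$$\|g_1\|^2+\|g_2\|^2=\mathcal R(x_1,v_2)^2+\mathcal R(v_1,x_2)^2 .$$
For $v\in\Gamma$, the right side vanishes at $x=q$. For every $x$ it is at least
$$\kappa^{-2}\big(d(x_1,\Gamma_1)^2+d(x_2,\Gamma_2)^2\big)=\kappa^{-2}d(x,\Gamma)^2.$$
Lemma 2.1(1) now yields (iii). □

## 6. An Example

The OAM method does not reach the fast rate on the cocoercive class, even in the plane.

**Example 6.1.** Fix a large $N$, and put $\zeta=\sqrt{\gamma_N}$ and $c=\sqrt{1-\zeta^2}\ge2/3$. On $\mathbb R^2$ take $B=0$, $A=0$, $F_1=F_2=0$, $\mathscr Q=\mathscr H_2$ and
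$$\mathscr C=\{(\xi_1,\xi_2):\zeta\xi_1+c(\xi_2-1)\ge0\},\qquad D=\partial\iota_{\{\xi_2\ge1\}}.$$
Then $q=(0,1)$, and moving along the second axis shows that (1.2) holds with $\kappa=2$.

Run the method of Appendix 7.1 with any admissible inertia, and let $n\le N$. Write $w_n=(a_n,1-h_n)$ and $\nu_n=d(w_n,\mathscr C)=\max\{0,ch_n-\zeta a_n\}$. Then $V_nw_n$ is the projection of $w_n+(1-\alpha_n)\nu_n(\zeta,c)$ onto $\{\xi_2\ge1\}$. Since $\beta_n(1-\alpha_n)\ge1/18$ and $\|w_{n+1}-x_{n+1}\|\le\gamma_n^2$,
$$(n+2)a_{n+1}\ge(n+1)a_n+\frac{\zeta\nu_n}{18\gamma_n}-\gamma_n,\qquad a_1=0.\tag{6.1}$$
In particular $(n+1)a_n\ge-\ln(n+1)$, so $-\zeta a_n\le\gamma_n/2$ when $N$ is large.

We claim that $h_n\ge\gamma_n/2$. This holds for $h_1=1$. If it holds for $n$, then $\nu_n\le2h_n$, so the second coordinate of $V_nw_n$ is $1$. Hence $h_{n+1}\ge\gamma_n+h_n/2-\gamma_n^2\ge\gamma_{n+1}/2$, which proves the claim.

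It follows that, for each $n\le N$, either $a_n>\zeta/6$ or $\nu_n\ge\gamma_n/6$. Induction in (6.1) gives
$$(n+1)a_n\ge(n-1)\zeta/108-\ln(n+1).$$
Therefore $\|x_N-q\|\ge1/(200\sqrt N)$ for all large $N$. On the same problems, Algorithm 3.1 achieves error $O(1/N)$ with $N$ calls.

## 7. Conclusion

We determined how far the method of [4] can be improved by deterministic methods, at high accuracy, on normalized affine problems with proximal resolvents and a linear error bound. For merely monotone $B$, only a constant factor can be gained. For cocoercive $B$, the number of calls can be reduced to its square root, and no further.

For a fixed linear part $K$, the fast rate holds when $K$ vanishes on $\ker(K+K^*)$. It fails for large $\kappa$ when the restriction of $K$ to this kernel is not compact. We have not settled the case of a compact nonzero restriction, and our lower bounds do not cover randomized methods.

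## Appendix 7.1. The OAM method of [4]

We use the parameters of [4, Section 6]:
$$\gamma_n=\frac1{n+2},\quad\beta_n=\frac12-\gamma_n,\quad\alpha_n=\frac{n+1}{2n+1},\quad\tau_n=\frac{6n+2}{2n+1},\quad r_n=\frac{3n+1}{2n+1},\quad s_1=0.65,\quad\mu=0.8.$$
For $w\in\mathscr H_1$, put
$$\rho=\|(I-T_{r_n}^{F_2})Aw\|,\qquad G=A^*(I-T_{r_n}^{F_2})Aw,\qquad H=(I-T_{r_n}^{F_1})w,\qquad\lambda=\frac{\tau_n\rho^2}{2(\|G\|^2+\|H\|^2)},$$
with $\lambda=0$ if $G=H=0$. Then define
$$z=T_{r_n}^{F_1}(w-\lambda G),\qquad y=\alpha_nw+(1-\alpha_n)z,\qquad u=J_{s_n}^D(y-s_nBy),\qquad V_nw=u-s_n(Bu-By).$$

Start from $x_0=x_1=0$. At step $n$, take any $\theta_n\in[0,\frac{n-1}{n+6}]$ with $\theta_n\|x_n-x_{n-1}\|\le\gamma_n^2$, and set
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-\beta_n-\gamma_n)w_n+\beta_nV_nw_n .$$
With $y$ and $u$ computed from $w_n$, the next step size is $s_{n+1}=\min\{s_n,\ \mu\|y-u\|/\|By-Bu\|\}$, or $s_{n+1}=s_n$ if $By=Bu$.
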